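# Exact Controllability and a Structure Theory for Fourier-Neural Recurrent Networks With Complex Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which discrete-time recurrent networks with activation $\exp(iz)$ and unrestricted complex inputs are controllable, in the sense that the vector of net inputs to the neurons can be steered exactly to any value from any initial state. The answer is a finite algebraic test on the weights, with no genericity assumption. For a controllable network of $n$ neurons, $n(n+9)/2$ steps always suffice, and $n+1$ suffice if the input weights are distinct. Among controllable networks we also characterize observability and minimality, and show that a minimal network is determined by its behavior up to a renumbering of the neurons.

Keywords: recurrent neural networks, controllability, minimal realization, exponential equations

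## 1 Introduction

A recurrent network is a control system, and one may ask of it the questions that Kalman [8] answered for linear systems. Which states can the input produce? Which states can the output tell apart? When is a model as small as possible, and is it then unique?

Koplon and Sontag [9] introduced *Fourier-neural recurrent networks*, whose activation is a complex exponential, in the hope of finding an expressive class of models with a structure theory like the linear one. They gave an observability test and an identification procedure. Both assume that the neurons have distinct nonzero input weights and that every neuron feeds the output directly. They did not treat controllability, on which the linear theory rests.

This paper settles the controllability question for complex inputs, with the vector of net inputs as the quantity to be steered. There are exactly two obstructions: a rank defect, and a group of neurons that can remain equal forever. If neither is present, every target is reached exactly, in a number of steps that depends only on the dimension. For controllable networks we then answer the remaining questions, allowing repeated input weights and neurons that touch neither the input nor the output.

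### Comparison With Linear and Sigmoidal Systems

For nonlinear systems, rank conditions usually prove only *accessibility*, which means that reachable sets have interior points. Controllability is a global property. It is NP-hard to decide even for a class in which accessibility is easy [12].

Albertini and Dai Pra [1] studied accessibility of recurrent networks. Sontag and Sussmann [14] proved that continuous-time tanh networks are controllable when the input weights are nonzero and distinct up to sign. Sontag and Qiao [13] obtained a converse for a strong local form of controllability, and also studied the net-input coordinates used here. In discrete time, however, a bounded activation keeps the net input within a bounded distance of the range of the input matrix. Controllability in our sense then requires as many inputs as neurons. We know of no earlier global controllability theorem for Fourier networks.

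The second of our obstructions is familiar as a balanced synchrony pattern [15], and as an equitable partition in linear network control [10]. Our uniqueness argument follows the pattern of Albertini and Sontag [2, 3], who derive identifiability and observability from linear independence of neuron responses.

### The Approach Taken

The main difficulty is to pass from an open set to the whole space. Holomorphy alone does not do this: the Fatou–Bieberbach examples are injective entire maps of $\mathbb C^2$ that omit a ball [11].

We study reachable sets near infinity. After rescaling, they contain pieces parametrized by exponentials of linear forms. One more input adds a dimension to such a piece, but the next exponentiation tends to destroy the gain, because the neuron with the largest modulus swamps the others. A maximum principle locates a point where enough neurons tie for the largest modulus, and there the gain survives.

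The steering equations are exponential-algebraic equations of the kind considered by Zilber [18]. Other families of such equations were solved near infinity by Brownawell and Masser [4] and by Gallinaro [7]. We share that point of view but do not use their results. We also borrow Ekeland's variational device [6] and a rescaling in the manner of Zalcman [17].

## 2 Main Results

Let $\sigma(z)=\exp(iz)$, and let $\vec\sigma$ apply $\sigma$ to each entry of a vector. An *exp-system* $\Sigma=(A,B,C)_\sigma$ of dimension $n$ is given by

$$
z(t+1)=Ax(t)+Bu(t),\qquad x(t+1)=\vec\sigma(z(t+1)),\qquad y(t)=Cx(t), \tag{1}
$$

where $A,B,C$ are complex matrices, $x(0)=x_0\in\mathbb C^n$ and $u(t)\in\mathbb C^m$. This is the model of [9], with any number of inputs and outputs. Throughout, **inputs are complex and unrestricted**.

A vector is *zero-free* if all its entries are nonzero. Since $x(t)$ is zero-free for $t\ge1$, it cannot be steered throughout $\mathbb C^n$. The *net input* $z(t)$ has no such limitation, and it is itself a state, because $z(t+1)=A\vec\sigma(z(t))+Bu(t)$.

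Let $Z_T(x_0)$ and $X_T(x_0)$ be the sets of values of $z(T)$ and $x(T)$ over all inputs. We call $\Sigma$ *controllable* if

$$\bigcup_{T\ge1}Z_T(x_0)=\mathbb C^n\quad\text{for every }x_0\in\mathbb C^n.$$

With the identity in place of $\sigma$, this is the usual definition for linear systems. It implies that $x$ can be steered to every zero-free vector.

A *polydiagonal* is a subspace of $\mathbb C^n$ defined by a possibly empty set of equations $z_j=z_k$. Consider two conditions.

**(C1)** The matrix $[A\ \ B]$ has rank $n$ after any one column of $A$ is deleted.

**(C2)** The only polydiagonal $\Delta$ with $A\Delta+\operatorname{im}B\subseteq\Delta$ is $\mathbb C^n$.

Both can be checked with polynomially many arithmetic operations and equality tests; for (C2), see Lemma 3.2.

**Theorem 1** *An exp-system is controllable if and only if it satisfies (C1) and (C2). In that case $Z_T(x_0)=\mathbb C^n$ for every $x_0$ and every $T\ge n(n+9)/2$.*

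*If the rows of $B$ are distinct, then (C2) is automatic, and (C1) implies $Z_T(x_0)=\mathbb C^n$ for every $x_0$ and every $T\ge n+1$.*

With one input, $Z_T(x_0)$ has measure zero for $T<n$. The bound $n+1$ is therefore within one step of the best possible, and Example 9.2 needs the extra step.

When only (C1) holds, the reachable sets eventually become linear subspaces and obey the recursion of the linear theory.

**Theorem 2** *Assume (C1), and fix $x_0$. For all sufficiently large $T$, the set $Z_T(x_0)$ is a polydiagonal, and*
$$Z_{T+1}(x_0)=AZ_T(x_0)+\operatorname{im}B.$$

We turn to the output. A system is *observable* if distinct initial states have distinct input/output behaviors. Neuron $j$ is *connected to the output* if there is a chain $j=j_0,\dots,j_r$, with $r\ge0$, such that each $a_{j_{s+1}j_s}$ is nonzero and column $j_r$ of $C$ is nonzero.

**(C3)** Every neuron is connected to the output.

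Neurons that are not connected to the output can be deleted without changing the behavior, so (C3) is necessary for minimality.

**Theorem 3** *Let $\Sigma$ be a controllable exp-system of dimension $n$.*

1. *Assume (C3). Let $\hat\Sigma$ be any exp-system, of dimension $\hat n$, and suppose that $\Sigma$ from $x_0$ and $\hat\Sigma$ from $\hat x_0$ have the same input/output behavior. Then $\hat n\ge n$. If $\hat n=n$, there is a permutation matrix $\Pi$ with*
$$\hat A=\Pi A\Pi^{-1},\qquad \hat B=\Pi B,\qquad \hat C=C\Pi^{-1},$$
*and $\hat x(t)=\Pi x(t)$ for all large $t$ and all inputs.*

2. *$\Sigma$ is observable if and only if (C3) holds and $\ker C\cap A^{-1}(\mathbb Z^n)=\{0\}$.*

The lattice condition in part 2 is the one found in [9]. Controllability and (C3) replace the assumptions made there on the entries of $B$ and $C$.

The same methods show that a fixed network can fit arbitrarily much data exactly, through the choice of its input alone. Interpolation results of this kind for controlled differential equations appear in [5].

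**Corollary 2.1** *Let $m=1$. Suppose that $A$ is invertible, that $A$, $B$ and $A^{-1}B$ have no zero entries, and that the entries of $B$ are distinct. Let $x^1,\dots,x^N$ be initial states for which the vectors $\vec\sigma(Ax^p)$ are distinct. For any $z^1,\dots,z^N\in\mathbb C^n$ and any $T\ge3nN+2$, one input sequence gives $z(T)=z^p$ from $x^p$ for all $p$ at once.*

At least $nN$ steps are needed, by a dimension count. The corollary applies even to the single neuron $x(t+1)=\sigma(x(t)+u(t))$.

## 3 Proof of Necessity and Preliminary Lemmas

Write $\mathbf 1=(1,\dots,1)'$. If (C1) fails, there are an index $j$ and a row vector $q\neq0$ that annihilates $B$ and every column of $A$ except possibly the $j$th. Then $qz(t+1)=\beta x_j(t)$ for a constant $\beta$. Starting from $x_0=\mathbf 1$, this quantity is always zero or never zero, so the system is not controllable.

If (C2) fails for $\Delta$, note that $\mathbf 1\in\Delta$ and $\vec\sigma(\Delta)\subseteq\Delta$. Every net input reachable from $\mathbf 1$ then lies in $\Delta$. This proves the necessity of both conditions.

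From here through Section 6 we absorb the factor $i$ into $A$, $B$ and $z$, so that $x=\exp z$. This affects neither the conditions nor the conclusions. We omit $x_0$ from $X_t$ and $Z_t$, and put
$$K=\{v: Av\in\operatorname{im}B\}.$$

**Lemma 3.1** *Assume (C1). Without changing the reachable sets, $K$, or the validity of (C2), we may take $A$ to be invertible. Then*
$$Z_{t+1}=A(X_t+K), \tag{2}$$
*and $K$ contains a zero-free vector $\kappa$. If the rows of $B$ are distinct, $\kappa$ can be chosen so that $A\kappa$ has distinct entries.*

*Proof.* By (C1), each column of $A$ is a combination of the other columns of $[A\ B]$. Thus $K$ lies in no coordinate hyperplane.

Choose $F$ so that $BF$ maps $\ker A$ isomorphically onto a complement of $\operatorname{im}A$ and vanishes on a complement of $\ker A$. Then $A+BF$ is invertible. Replacing $A$ by $A+BF$ only renames the inputs, and it preserves $K$ and (C2). Now $AK=\operatorname{im}B$, which gives (2).

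If the rows of $B$ are distinct, $AK$ lies in no hyperplane $z_j=z_k$. Since $K$ is not a finite union of proper subspaces, the required $\kappa$ exists in either case. ∎

Let $\Gamma_0=\mathbb C\mathbf 1$, and let $\Gamma_{r+1}$ be the smallest polydiagonal containing $A\Gamma_r+\operatorname{im}B$.

**Lemma 3.2** *Condition (C2) holds if and only if $\Gamma_{n-1}=\mathbb C^n$. If it holds, and $\Delta_0,\dots,\Delta_r$ are polydiagonals with $A\Delta_s+\operatorname{im}B\subseteq\Delta_{s+1}$, then $\dim\Delta_r\ge\min(r+1,n)$.*

*Proof.* Every polydiagonal contains $\Gamma_0$. By induction, $\Gamma_r\subseteq\Gamma_{r+1}$ and $\Gamma_r\subseteq\Delta_r$. The sequence $\Gamma_r$ therefore grows strictly until it reaches the smallest polydiagonal $\Delta$ with $A\Delta+\operatorname{im}B\subseteq\Delta$. ∎

We use one classical result on entire functions.

**Borel's theorem.** *Let $h_1,\dots,h_r$ be entire functions on $\mathbb C^N$ whose pairwise differences are nonconstant. If $p_j$ are polynomials and $\sum_jp_je^{h_j}\equiv0$, then every $p_j$ is zero.*

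For $N=1$ see [16, Chapter 1]. The general case follows by restriction to a generic line.

## 4 The Basic Construction

This section shows that any open set, however small, spreads over the whole space in $2n$ steps. We allow the matrices to vary with time, as the proof of Theorem 2 requires.

**Proposition 4.1** *Let $A_t$ be invertible $n\times n$ matrices and $\kappa_t$ zero-free vectors. Suppose that the sets $X_t,Z_t\subseteq\mathbb C^n$ satisfy*
$$Z_{t+1}\supseteq A_t(X_t+\mathbb C\kappa_t),\qquad X_{t+1}=\exp Z_{t+1}\qquad(t\ge0).$$
*If $X_0$ has an interior point, then $Z_T=\mathbb C^n$ for all $T\ge2n$.*

We write $\odot$ for the entrywise product, $|\cdot|$ for the Euclidean norm, and $\gamma$ for positive constants. In the lemmas below, $A$ is any invertible matrix and $\kappa$ is any zero-free vector.

### Sheets at infinity

A set $X\subseteq\mathbb C^n$ *approaches* an entire map $f:\mathbb C^k\to\mathbb C^n$ if there are real *scales* $\lambda_\nu\to+\infty$, *radii* $r_\nu\ge0$, and maps $f_\nu$ such that, for every ball $U\subseteq\mathbb C^k$:

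- $f_\nu$ is holomorphic on $U$ for large $\nu$, and $f_\nu\to f$ uniformly on $U$;
- for large $\nu$, $X$ contains the closed polydisc of radius $r_\nu$ about each point of $\lambda_\nu f_\nu(U)$.

The approach is *solid* if $r_\nu\ge\lambda_\nu^{-\gamma}$ for some $\gamma$ and all large $\nu$. It is *wide* if $r_\nu\to\infty$. Three rules follow from the definition.

(a) If $X$ approaches $f$, then $A(X+\mathbb C\kappa)$ approaches both $Af(\zeta)$ and $A(f(\zeta)+v\kappa)$, where $v\in\mathbb C$ is a new variable. Solid approaches stay solid and wide ones stay wide.

(b) For fixed scales and radii, the family of maps approached by $X$ is closed under entire substitutions for $\zeta$ and under locally uniform limits.

(c) With radii zero and scales unrestricted, the family is closed under the same operations and under multiplication by positive constants.

The statements about limits are diagonal arguments. Suppose $f^{(s)}\to f$. For (b), use $f_\nu^{(s(\nu))}$ with $s(\nu)$ growing slowly enough. For (c), use $f^{(s)}_{\nu(s)}$ with $\nu(s)$ growing fast enough.

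A *$k$-sheet* is a map
$$f(\zeta)=c\odot e^{\ell(\zeta)},\qquad\zeta\in\mathbb C^k,$$
where $c\in\mathbb C^n$, the map $\ell:\mathbb C^k\to\mathbb C^n$ is linear, and $\zeta\mapsto c\odot\ell(\zeta)$ is injective. The sheet is *full* if $c$ is zero-free.

Every nonempty set approaches the $0$-sheet with $c=0$: take a point $x$ of the set, $\lambda_\nu=\nu$ and $f_\nu=x/\nu$. If $x$ is an interior point, the approach can be taken solid.

### Finding a corner

A point $p$ is a *corner* of an entire map $g:\mathbb C^k\to\mathbb C^n$, $k\ge1$, if $\mu=\max_j\operatorname{Re}g_j(p)$ is positive and the differentials $dg_j(p)$ with $\operatorname{Re}g_j(p)=\mu$ span the dual of $\mathbb C^k$.

**Lemma 4.2** *Let $\ell:\mathbb C^k\to\mathbb C^a$ and $G:\mathbb C^a\times\mathbb C^s\to\mathbb C^n$ be linear, with $k+s\ge1$. Put*
$$H=\exp\ell(\mathbb C^k),\qquad g(\zeta,v)=G(e^{\ell(\zeta)},v).$$
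*Suppose that $dg$ is injective at some point, and that some polynomial $q$, not identically zero on $H$, satisfies*
$$|q(w)|\,(1+|w|+|v|)\le\gamma\,(1+|G(w,v)|)^2\qquad(w\in H,\ v\in\mathbb C^s). \tag{3}$$
*Then some locally uniform limit of translates $g(\,\cdot+p)$ has a corner.*

If $G$ is injective, (3) holds with $q=1$.

*Proof.* The Jacobian of $g$ is a matrix $M(w)$ of polynomials in $w=e^{\ell(\zeta)}$. Let $P$ be the product of all minors of $M$, of all sizes, that do not vanish identically on $H$, and let $\delta=\deg P$. A product of nonzero entire functions is nonzero, so $Pq$ is nonzero at some $w^0\in H$. Choose $\mu>0$ with $\mu\ge\operatorname{Re}G_j(w^0,0)$ for all $j$.

Write $z=G(w,v)$. On the closed set
$$\Omega=\{(w,v)\in\overline H\times\mathbb C^s:\ \operatorname{Re}z_j\le\mu\text{ for all }j\}$$
consider the continuous function
$$h=|P(w)|\,|q(w)|^{\delta+1}\,(1+|z|^2)\prod_j|\mu+1-z_j|^{-2\delta-4}.$$
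On $\Omega$, each factor $|\mu+1-z_j|$ is at least $1$, so $1+|z|\le\gamma\prod_j|\mu+1-z_j|$. Inequality (3) extends to $\overline H$, and it gives
$$h\le\frac{\gamma}{1+|w|+|v|}.$$
Since $h(w^0,0)>0$, the function $h$ attains a positive maximum at some $(w^*,v^*)\in\Omega$. The map
$$g^*(\zeta,v)=G(w^*\odot e^{\ell(\zeta)},\,v^*+v)$$
is a locally uniform limit of translates of $g$. We claim that $0$ is a corner of $g^*$.

Let $I=\{j:\operatorname{Re}g_j^*(0)=\mu\}$. The Jacobian of $g^*$ is $M(w^*\odot e^{\ell(\zeta)})$, and its argument lies in $\overline H$. Every minor of $M$ either vanishes on $\overline H$ or is nonzero near $w^*$. Hence, near $0$, the map $g^*$ is an immersion and $(g_j^*)_{j\in I}$ has constant rank.

Suppose this rank is less than $k+s$. Then there is an embedded holomorphic disc centered at $0$ on which the $g_j^*$ with $j\in I$ are constant. If the disc is small, the corresponding points $(w,v)$ lie in $\Omega$. On the disc, $\log h$ is the sum of a harmonic function and $\log(1+|g^*|^2)$, which has positive Laplacian because $g^*$ is an immersion. Such a function has no interior maximum. The rank is therefore $k+s$. ∎

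### Finding the next sheet

A tie in the limit map says only that the actual real parts differ by $o(\lambda_\nu)$. To survive exponentiation, enough of these differences must be bounded. The next lemma arranges this.

**Lemma 4.3** *Suppose that $Z$ approaches a map $g:\mathbb C^k\to\mathbb C^n$ with a corner at $p$. Then $\exp Z$ approaches a $k$-sheet $c\odot e^{\ell}$ with $\ell=dg(p)$. Moreover:*

1. *If the first approach is solid, the second is solid, and it is wide when the sheet is full.*
2. *If the first approach is wide and the sheet is full, then $\exp Z$ approaches an $n$-sheet.*

*Proof.* Let $g_\nu,\lambda_\nu,r_\nu$ describe the first approach. Let $I$ be the set of indices that attain $\mu=\max_j\operatorname{Re}g_j(p)$.

Choose weights $\alpha_j\ge0$, $j\in I$, with sum $1$, such that $\sum\alpha_j\ell_j$ lies in no proper subspace spanned by some of the forms $\ell_j$, $j\in I$. This is possible because there are finitely many such subspaces. Each omits some $\ell_j$, so it excludes only a nowhere dense part of the simplex of weights. Define
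$$\psi_\nu=\max_{j\in I}\operatorname{Re}g_{\nu,j}-\sum_{j\in I}\alpha_j\operatorname{Re}g_{\nu,j}.$$
Then $\psi_\nu\ge0$ and $\psi_\nu(p)\to0$. Choose positive $\varepsilon_\nu\to0$ with $\psi_\nu(p)\le\varepsilon_\nu^2$, and let $p_\nu$ minimize $\psi_\nu(\zeta)+\varepsilon_\nu|\zeta-p|$ over $|\zeta-p|\le1$. Then $|p_\nu-p|\le\varepsilon_\nu$, and on this ball
$$\psi_\nu(\zeta)-\psi_\nu(p_\nu)\ge-\varepsilon_\nu|\zeta-p_\nu|. \tag{4}$$

Put
$$\phi_\nu(\eta)=\lambda_\nu g_\nu(p_\nu+\eta/\lambda_\nu),\qquad \Lambda_\nu=\max_j|e^{\phi_{\nu,j}(0)}|.$$
We have $(\log\Lambda_\nu)/\lambda_\nu\to\mu$, and $\phi_\nu(\eta)-\phi_\nu(0)\to\ell(\eta)$ locally uniformly. Along a subsequence, $e^{\phi_\nu(0)}/\Lambda_\nu$ tends to a vector $c$ supported in $I$, with $\max_j|c_j|=1$. Thus $\exp Z$ approaches $c\odot e^{\ell}$, with scales $\Lambda_\nu$.

Take $\zeta=p_\nu+\eta/\lambda_\nu$ in (4), multiply by $\lambda_\nu$, and pass to the limit. This gives
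$$\log\max_j|c_je^{\ell_j(\eta)}|\ \ge\ \operatorname{Re}\sum_{j\in I}\alpha_j\ell_j(\eta)\qquad(\eta\in\mathbb C^k).$$
On the common kernel of the $\ell_j$ with $c_j\ne0$, the left side is zero. The form $\sum\alpha_j\ell_j$ therefore vanishes on that kernel, so it lies in the span of those $\ell_j$. By the choice of weights, they span the whole dual space. Hence $c\odot e^\ell$ is a $k$-sheet.

For assertion 1, recall that $|\log(1+w)|\le2|w|$ when $|w|\le1/2$. It follows that $\exp Z$ contains the polydisc about $e^{\phi_\nu(\eta)}$ of radius
$$\tfrac12\min(r_\nu,1)\cdot\min_j|e^{\phi_{\nu,j}(\eta)}|.$$
Let $\eta$ range over a fixed ball and let $\nu$ be large. If the first approach is solid, the first factor is at least $\Lambda_\nu^{-1/4}$. Since $|\phi_\nu(\eta)|\le(|g(p)|+1)\lambda_\nu$, the second factor is at least $\Lambda_\nu^{-\gamma}$, with $\gamma$ independent of the ball. If $c$ is zero-free, the second factor is at least $\Lambda_\nu^{1/2}$. This proves assertion 1.

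If $r_\nu\to\infty$, then $\phi_\nu(0)+\eta\in Z$ for $\eta$ in any fixed ball of $\mathbb C^n$ and large $\nu$. So $\exp Z$ approaches $\eta\mapsto c\odot e^\eta$, which is an $n$-sheet when $c$ is zero-free. ∎

**Lemma 4.4** *If $X$ approaches a $k$-sheet that is not full, then $\exp\big(A(X+\mathbb C\kappa)\big)$ approaches a $(k+1)$-sheet $\tilde c\odot e^{\tilde\ell}$ with $A\kappa\in\operatorname{im}\tilde\ell$. If the first approach is solid, the second is solid, and it is wide when the new sheet is full.*

*Proof.* Let $c\odot e^\ell$ be the given sheet and $J$ the support of $c$. By rule (a), $A(X+\mathbb C\kappa)$ approaches
$$g(\zeta,v)=A(c\odot e^{\ell(\zeta)}+v\kappa).$$
Since $\kappa$ has a nonzero entry outside $J$, the linear map $G(w,v)=A(c\odot w+v\kappa)$ is injective on $\mathbb C^J\times\mathbb C$. Also $(\ell_j)_{j\in J}$ is injective, so $g$ is an immersion.

Apply Lemma 4.2, rule (b), and Lemma 4.3. Every limit of translates of $g$ has derivative $A\kappa$ with respect to $v$, so $A\kappa\in\operatorname{im}\tilde\ell$. ∎

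### Finding the target

**Lemma 4.5** *If $X$ approaches an $n$-sheet, then $X+\mathbb C\kappa=\mathbb C^n$.*

*Proof.* An $n$-sheet $f$ is a local biholomorphism onto the zero-free vectors. Choose $\zeta_0$ with $f(\zeta_0)=\kappa$, and fix $w\in\mathbb C^n$. The holomorphic maps $f_\nu-w/\lambda_\nu$ converge to $f$ uniformly near $\zeta_0$, so they take the value $\kappa$ for large $\nu$. This says that $w+\lambda_\nu\kappa\in X$. ∎

*Proof of Proposition 4.1.* Suppose that, for some $t\le2k$, the set $X_t$ solidly approaches a $k$-sheet that is not full. This holds for $k=0$, and it forces $k<n$. By Lemma 4.4, $X_{t+1}$ solidly approaches a $(k+1)$-sheet $f$. If $k+1=n$, we stop. If $f$ is not full, our supposition holds for $k+1$.

Otherwise $f$ is full, $k+1<n$, and the approach is wide. We then take one step without using the input. By rule (a), $Z_{t+2}$ widely approaches $A_{t+1}f$, to which Lemma 4.2 applies with $G$ injective. By rule (b) and Lemma 4.3, $X_{t+2}$ either approaches an $n$-sheet, and we stop, or solidly approaches a $(k+1)$-sheet that is not full. In the latter case our supposition again holds for $k+1$.

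Thus $X_t$ approaches an $n$-sheet for some $t\le2n-1$, and $Z_{t+1}=\mathbb C^n$ by Lemma 4.5. The equality persists at later times, because every line with a zero-free direction contains a zero-free point. ∎

## 5 Procedure for Distinct Input Weights

We now prove the last assertion of Theorem 1. By Lemma 3.1, we may assume that $A$ is invertible and that $b=A\kappa$ has distinct entries. We show the following by induction.

*For $1\le t\le n$, the set $X_t$ approaches a $t$-sheet $c\odot e^\ell$ with $b\in\operatorname{im}\ell$.*

Lemma 4.5 then gives $Z_{n+1}=\mathbb C^n$, and the equality persists as above. All radii in this section are zero.

Lemma 4.4 gives the case $t=1$. It also gives the inductive step when the sheet is not full. So suppose that $t<n$ and that the sheet is full. Write it as $c\odot e^\zeta$, where $\zeta$ ranges over a $t$-dimensional subspace $S$ containing $b$.

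It suffices to find a map $g$ of $t+1$ variables, approached by $Z_{t+1}$, that satisfies the hypotheses of Lemma 4.2 and has constant derivative $b$ in some fixed direction. Lemmas 4.2 and 4.3 and rule (b) then complete the step. The first candidate is
$$g(\zeta,v)=A(c\odot e^\zeta+v\kappa). \tag{5}$$
Its differential is injective exactly when $(\kappa/c)\odot e^{-\zeta}\notin S$, with entrywise division. This holds for some $\zeta\in\mathbb Cb$, because the vectors $e^{\tau b}$, $\tau\in\mathbb C$, span $\mathbb C^n$.

*Case 1: $|x|\le\gamma\operatorname{dist}(x,\mathbb C\kappa)$ for all $x$ on the sheet.* Then $|e^\zeta|+|v|\le\gamma|g(\zeta,v)|$, so (5) satisfies (3) with $q=1$.

If Case 1 fails, there are points $x_s$ on the sheet such that $x_s/|x_s|$ tends to a nonzero multiple of $\kappa$. Rescale $\kappa$ and $b$ so that the limit is $\kappa$. By rule (c), $X_t$ approaches $\kappa\odot e^\zeta$, so we may assume $c=\kappa$. Put $\tilde S=S+2\pi i\mathbb Z^n$. Then $X_t+\mathbb C\kappa$ approaches every map
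$$\rho^{-1}\kappa\odot(e^{\theta}+\chi\mathbf 1), \tag{6}$$
where $\rho>0$, $\theta$ is an entire map into one coset of $S$ in $\tilde S$, and $\chi$ is an entire function. It also approaches all locally uniform limits of such maps. Three cases remain.

*Case 2: $\mathbf 1\notin S$.* Take $\theta=\rho\zeta$ and $\chi=\rho v-1$ in (6), and let $\rho\to0$. The limit is the injective linear map $\kappa\odot(\zeta+v\mathbf 1)$. Multiplying it by $A$ gives the required $g$.

*Case 3: $\mathbf 1\in S$, and $\tilde S$ contains nonzero vectors $\eta_s\perp S$ that tend to $0$.* Put $\rho=|\eta_s|$, and pass to a subsequence along which $\eta_s/\rho$ tends to a unit vector $\eta\perp S$. Take
$$\theta=\tau\mathbf 1+\eta_s+\rho e^{-\tau}\zeta,\qquad \chi=-e^\tau\qquad(\tau\in\mathbb C,\ \zeta\in S).$$
The maps (6) tend to $\kappa\odot(e^\tau\eta+\zeta)$. Multiplying by $A$ gives a map $g$ to which Lemma 4.2 applies with $G$ injective. Its derivative in the direction $\zeta=\mathbf 1$ is $b$.

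*Case 4: $\mathbf 1\in S$, and Case 3 does not hold.* Orthogonal projection onto $S^\perp$ shows that every sufficiently short vector of $\tilde S$ lies in $S$. We use (5) with $c=\kappa$, so that $H=\exp S$ and $G(w,v)=A(\kappa\odot(w+v\mathbf 1))$.

Let $q$ be a nonzero linear form that vanishes on $S$. It is not identically zero on $H$, since $H$ spans $\mathbb C^n$. For $w\in H$, put $\tilde w=w+v\mathbf 1$. Then $q(w)=q(\tilde w)$ and $|\tilde w|\le\gamma|G(w,v)|$. We claim that
$$|q(\tilde w)|\,|v|\le\gamma|\tilde w|^2. \tag{7}$$

Fix a small $\varepsilon>0$. The claim is clear if $|\tilde w|\ge\varepsilon|v|$. Otherwise, note that $\mathbf 1-\tilde w/v=-w/v$ lies in $H$, because $\mathbf 1\in S$. Its principal logarithm is a short vector of $\tilde S$, so it lies in $S$. This logarithm equals $-\tilde w/v+O(|\tilde w/v|^2)$, and applying $q$ gives (7). Since $|w|\le|\tilde w|+\sqrt n\,|v|$, inequality (3) follows.

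This completes the induction. ∎

## 6 Procedure for Arbitrary Input Weights

Assume (C1), with $A$ invertible as in Lemma 3.1. We first find the affine hull of the reachable set. We then show that the reachable set has interior points in that hull, so that Proposition 4.1 applies.

### Finding the affine hull

Let $L_t$ be the affine hull of $X_t$, and let $d_t=\dim L_t$. By (2), the affine hull of $Z_{t+1}$ is $V_{t+1}=A(L_t+K)$.

For $t\ge1$, regard the $z_j(t)$ as entire functions of the inputs. Put $j$ and $k$ in the same *class* if $z_j(t)-z_k(t)$ is constant. Call $j$ *frozen* if $z_j(t)$ is constant. By Borel's theorem, the constant $1$ and the functions $x_j(t)$, one from each unfrozen class, are linearly independent. Thus $L_t$ is defined by fixing the frozen coordinates and the ratios within each class, and $d_t$ is the number of unfrozen classes. In particular $\dim V_t\le d_t$, and so
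$$d_t\le\dim(L_t+K)=\dim V_{t+1}\le d_{t+1}\qquad(t\ge0). \tag{8}$$

Call the time $t$ *idle* if $d_{t+1}=d_t$. Time $0$ is not idle, because $L_0$ is a point and $K\neq0$.

**Lemma 6.1** *If $t$ and $t+1$ are idle, then $L_{t+1}$ is a polydiagonal containing $K$, and $L_{t+1}=AL_t=AL_t+\operatorname{im}B$. If (C2) holds, then $d_t=n$ for all $t\ge n(n+3)/2$.*

*Proof.* If $t$ is idle, (8) gives $L_t+K=L_t$. Since $K$ contains a zero-free vector, no neuron is frozen at time $t$. So $L_t$ is a linear subspace containing $K$, and $V_{t+1}=AL_t$ is linear.

The constant differences $z_j(t+1)-z_k(t+1)$ are therefore zero. If $t+1$ is also idle, no neuron is frozen at time $t+1$, so $L_{t+1}$ is the polydiagonal given by the classes. It contains $V_{t+1}$ and has the same dimension. This proves the first assertion.

Now assume (C2). Suppose that $t,\dots,t+r$ are idle, with $r\ge1$ and $d_t=k<n$. Lemma 3.2, applied to $L_{t+1},\dots,L_{t+r}$, gives $r\le k$. The nondecreasing sequence $d_t$ thus takes the value $k$ at most $k+2$ times, and it takes the value $0$ once. The number of times with $d_t<n$ is at most
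$$1+\sum_{k=1}^{n-1}(k+2)<\frac{n(n+3)}2. \qquad ∎$$

### Finding an interior point

**Lemma 6.2** *If $s\ne t$, a nonconstant function $x_j(s)$ of the inputs is not proportional to any $x_k(t)$.*

*Proof.* We use induction on $\min(s,t)$. The claim is clear when this is $0$, since $x(0)$ is constant. Otherwise, proportionality means that
$$A_jx(s-1)+B_ju(s-1)-A_kx(t-1)-B_ku(t-1)$$
is constant, where $A_j$ and $B_j$ denote rows. Collect proportional exponentials into groups. By induction, no group of nonconstant exponentials involves both times. Borel's theorem shows that each such group sums to zero and that $B_j=0$. Hence $z_j(s)$ is constant, a contradiction. ∎

**Lemma 6.3** *Let $t_0\ge1$. Suppose that, for all $t\ge t_0$, the hull $L_t$ is a polydiagonal of dimension $d$ that contains $K$, and that $AL_t=L_{t+1}$. Then $Z_T=L_T$ for all $T\ge t_0+3d$.*

*Proof.* For $t\ge t_0$ we have $Z_{t+1}\subseteq L_{t+1}$. Identify each $L_t$ with $\mathbb C^d$ by keeping one coordinate from each group of equal coordinates. This commutes with $\exp$. It turns $A$ into invertible $d\times d$ matrices $A_t$, and $\kappa$ into zero-free vectors $\kappa_t$.

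In these coordinates, the functions $x_j(t)$ with $t\ge t_0$ are nonconstant and pairwise nonproportional, by the definition of $L_t$ and Lemma 6.2. Also, $z(t+1)$ is $A_tx(t)$ plus a linear function of $u(t)$. By Borel's theorem, no nontrivial linear combination of the $z_j(t)$ with $t>t_0$ is constant. A second application of the theorem shows that distinct monomials in the $x_j(t)$ with $t>t_0$ are linearly independent. In other words, these $x_j(t)$ are algebraically independent.

At each time $t=t_0,\dots,t_0+d-1$, vary the input in a direction that adds $A_t\kappa_t$ to $z(t+1)$. Let $W_t$ be the span of the resulting derivatives of $x(t)$. With $D_t=\operatorname{diag}x(t)$,
$$W_{t_0}=0,\qquad W_{t+1}=D_{t+1}A_t(W_t+\mathbb C\kappa_t).$$
The determinant of the $d$ derivatives of $x(t_0+d)$ is a polynomial in the entries of $D_{t_0+1},\dots,D_{t_0+d}$.

This polynomial is not zero. To see this, treat the $D_t$ as arbitrary invertible diagonal matrices. The vector $D_{t+1}^{-1}\kappa_{t+1}$ can be any zero-free vector. We can thus keep it outside $A_t(W_t+\mathbb C\kappa_t)$ as long as that subspace is proper. Then $\kappa_{t+1}\notin W_{t+1}$, and the dimension grows by one at each step.

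By algebraic independence, the determinant is nonzero for some actual input. Hence $X_{t_0+d}$ has an interior point in $\mathbb C^d$. Proposition 4.1, started at time $t_0+d$, finishes the proof. ∎

*Proof of Theorem 1.* Necessity was proved in Section 3, and the bound $n+1$ in Section 5. Assume (C1) and (C2). By Lemma 6.1, the hypotheses of Lemma 6.3 hold with $t_0=n(n+3)/2$ and $d=n$. Then $t_0+3n=n(n+9)/2$. ∎

*Proof of Theorem 2.* The sequence $d_t$ is nondecreasing and bounded, so all large times are idle. Lemmas 6.1 and 6.3 show that $Z_T=L_T$ is a polydiagonal for large $T$, with $L_{T+1}=AL_T+\operatorname{im}B$. This recursion is unaffected by the substitution of $A+BF$ for $A$. ∎

*Proof of Corollary 2.1.* Run $N$ copies of the system with a common input. This is an exp-system of dimension $nN$ with an invertible recurrent matrix. Its space $K$ contains the zero-free vector made of $N$ copies of $A^{-1}B$, so it satisfies (C1). In the notation of (1), with $\xi^p=\vec\sigma(Ax^p)$, neuron $j$ of copy $p$ has at time $2$ the net input
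$$\sum_k a_{jk}\,\xi_k^p\,\sigma(b_ku(0))+b_ju(1).$$
By the hypotheses, these $nN$ functions and their pairwise differences are nonconstant. Hence $d_2=nN$, and by (8), Lemma 6.3 applies with $t_0=2$. ∎

## 7 Proof of the Uniqueness and Observability Theorem

We return to the original matrices and the notation of (1), and begin with part 1 of Theorem 3.

By Theorem 1, there is a $T$ such that $X_t(x_0)$ contains every zero-free vector for all $t\ge T$. For these $t$, the functions $1,x_1(t),\dots,x_n(t)$ are linearly independent. Call $j$ *matched at time $t$* if $x_j(t)$ is proportional to some $\hat x_k(t)$. Borel's theorem gives the following rule for $t\ge T$: if
$$\sum_j\alpha_jx_j(t)-\sum_k\hat\alpha_k\hat x_k(t)$$
is constant, then every $j$ with $\alpha_j\neq0$ is matched at time $t$.

Applied to the outputs, the rule matches every neuron whose column of $C$ is nonzero, at all times $t\ge T$. Suppose next that $j$ is matched with $k$ at time $t+1$. Then $z_j(t+1)-\hat z_k(t+1)$ is constant. Since $u(t)$ is free,
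$$B_j=\hat B_k,\qquad A_jx(t)-\hat A_k\hat x(t)\text{ is constant}. \tag{9}$$
So every $l$ with $a_{jl}\ne0$ is matched at time $t$. By (C3) and induction on the length of a chain to the output, all neurons are matched at all times $t\ge T$. Different neurons have different partners, so $\hat n\ge n$.

Suppose $\hat n=n$. The matching at time $t$ is then a permutation, with matrix $\Pi_t$. The constant in (9) is now a linear form in $x(t)$, so it is zero. Hence $\hat x(t)=\Pi_tx(t)$ for $t>T$, and for these $t$,
$$\hat A\Pi_t=\Pi_{t+1}A,\qquad \hat B=\Pi_tB,\qquad \hat C\Pi_t=C.$$

It remains to remove the dependence on time. The subspace $\Delta_t=\{v:\Pi_tv=\Pi_{t+1}v\}$ is a polydiagonal containing $\operatorname{im}B$. For $v\in\Delta_t$,
$$\Pi_{t+1}Av=\hat A\Pi_tv=\hat A\Pi_{t+1}v=\Pi_{t+2}Av,$$
so $A\Delta_t\subseteq\Delta_{t+1}$. By Lemma 3.2, $\Delta_t=\mathbb C^n$ for large $t$. Thus $\Pi_t$ is eventually constant, which proves part 1.

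For part 2, first suppose that (C3) fails. The initial value of an unconnected neuron then has no effect on the output. Next suppose that $v\neq0$, $Cv=0$ and $Av\in\mathbb Z^n$. Then $0$ and $2\pi v$ are indistinguishable, as noted in [9]. So both conditions are necessary.

Conversely, assume both conditions, and let $x_0$ and $\hat x_0$ be indistinguishable. Apply part 1 with $\hat\Sigma=\Sigma$. The fixed space of $\Pi$ is an $A$-invariant polydiagonal containing $\operatorname{im}B$, so $\Pi$ is the identity by (C2). The two trajectories therefore eventually coincide.

If they coincide at time $t+1$, then $v=(\hat x(t)-x(t))/2\pi$ satisfies $Av\in\mathbb Z^n$ and $Cv=0$. Hence they coincide at time $t$, and backward induction gives $\hat x_0=x_0$. ∎

## 8 Topics for Further Study

The proofs show that steering inputs exist, but they do not give a practical way to compute them. Each scale in Section 4 is exponential in the preceding one, so the inputs can be extremely large. It would be useful to trade time against input size, and to know whether the quadratic bound in Theorem 1 can be made linear.

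Some assumption like that of complex inputs is needed. If $B$ and the inputs are real, then $|x_j(t+1)|\le\exp|A_jx(t)|$, so each $X_T(x_0)$ is bounded. A theory for real inputs would have to take a different form.

Conditions (C1) and (C2) suffice for the weaker task of steering only $x$ to every zero-free vector. Example 9.3 shows that (C1) is not necessary for that task, and we have not characterized it. We have also not treated the parallel connection of a linear system and an exp-system proposed in [9].

## 9 Examples

**Example 9.1** Let $A$ be the identity and $B=(1,2,\dots,n)'$. The network consists of uncoupled neurons
$$x_j(t+1)=\sigma(x_j(t)+j\,u(t)).$$
The Kalman matrix of $(A,B)$ has rank one. Nevertheless (C1) holds, and the single input steers all $n$ neurons from any state to any net inputs in $n+1$ steps.

**Example 9.2** Let
$$A=\begin{pmatrix}0&0\\1&1\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix}.$$
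Theorem 1 gives $Z_3(x_0)=\mathbb C^2$. Two steps do not suffice: $x_2(1)$ is independent of the input, and $z_2(2)=\sigma(u(0))+x_2(1)$ omits the value $x_2(1)$.

**Example 9.3** Keep the same $B$ and change $a_{22}$ to $0$. The linear pair $(A,B)$ is controllable, but (C1) fails, and indeed $z_2(t+1)=x_1(t)$ is never zero for $t\ge1$. Every zero-free value of $x$ is still reached in two steps, because every nonzero complex number has a nonzero logarithm.
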